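# The Exact Price of Learning Faster than the Stability Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns by gradient flow and pays a quadratic cost for its learning rate should set that rate in proportion to the square root of its remaining improvement (Njaradi et al., 2026). We determine how far this law extends to discrete updates. Among learning rate distributions that are stable for every curvature in $[0,1]$, we find the unique one that sustains a given mean speed $v$ with least mean squared rate. For $v\le2$ it is a constant rate. For $v>2$ it mixes one long step with a band of short steps, and its effort grows like $\kappa v^3$, with an explicit $\kappa\approx0.2586$. Among bounded distributions, the same mixture is optimal for every power cost with exponent above one. We then solve the undiscounted effort–performance problem, in the limit of many updates, for any smooth nonnegative loss combined with decoupled, weakly noisy quadratic directions whose curvatures fill the interval. On these tasks the gradient-flow optimum is attainable exactly up to a threshold. Beyond it, the square-root controller has unbounded cost, and no schedule attains that optimum, even with hindsight. The optimal mean speed obeys an explicit closed-loop law that approaches a cube root.

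---

An archer who misses to the left aims further right on the next shot. Larger corrections make her improve faster, until each correction creates a larger error than the one it removes. Any learner that updates in discrete steps meets such a limit. In this work we ask what it costs to learn faster than this limit appears to allow.

Njaradi et al. (2026) formulate the regulation of learning speed as a control problem. An agent follows gradient flow at rate $\mu(t)$ and maximizes $\int_0^T(P(t)-\beta\mu(t)^2)\,dt$, where $P$ is performance. They show that the optimum satisfies

$$\mu(t)=\sqrt{(P(T)-P(t))/\beta}\tag{1}$$

for smooth tasks and architectures, and they report simulations in which the rule also works with stochastic gradient descent. Gradient flow cannot overshoot, however, so their analysis leaves open what happens when (1) requests an unstable rate.

Work in optimization shows that the limit can be passed by varying the rate. Chebyshev steps accelerate gradient descent on quadratics (D. Young, 1953), and suitable orderings make them robust to perturbations (Lebedev and Finogenov, 1971; Agarwal et al., 2021). Random steps with arcsine-distributed reciprocals achieve the same convergence rate, as potential theory explains (Kalousek, 2017; Altschuler and Parrilo, 2024). Long steps followed by short damping steps are used for stiff equations and clustered spectra (Eriksson et al., 2003; Oymak, 2021). Recent work treats general convex losses (Altschuler and Parrilo, 2023; Ye and Liu, 2026) and bounds the number of long steps a schedule can take (Tsai et al., 2026). These studies concern convergence and stability, and do not charge for the size of a step. To our knowledge, the exact trade-off between speed and effort has not been determined.

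In this paper we formulate the discrete problem (Section 1) and compute that trade-off (Section 2.1). We show that its optimizer is shared by a broad family of costs (Section 2.2). We then derive the optimal schedule and its closed-loop law (Section 2.3), and identify where (1) stops being attainable (Section 2.4). Section 3 discusses the results, and Section 4 contains the proofs.

## 1 Balancing Effort, Performance and Stability

A gradient step with rate $\mu\ge0$ multiplies the error along a quadratic direction by $1-\mu\lambda$, where $\lambda$ is the curvature times the duration of an update. We choose units in which $\lambda\in[0,1]$. A constant rate is then stable exactly when $\mu\le2$.

A repeated block $\mu_1,\dots,\mu_N$ is stable if $|\prod_i(1-\mu_i\lambda)|\le1$ on $[0,1]$. This depends only on the distribution of its rates. We therefore call a probability measure $\nu$ on $[0,\infty)$ with finite second moment **stable** if

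$$U_\nu(\lambda):=\int\log|1-\mu\lambda|\,d\nu(\mu)\le0\quad\text{for almost every }\lambda\in[0,1].$$

Its **speed** is $\int\mu\,d\nu$ and its **effort** is $\int\mu^2\,d\nu$.

To study whole learning episodes, take any loss $L(\mathbf w)\ge0$ with Lipschitz gradient and any initial weights $\mathbf w_0$. Let $\ell(m)$ be the loss after time $m$ of unit-rate gradient flow. Divide $[0,T]$ into $n$ updates of duration $\Delta=T/n$, and add stiff directions to the task:

$$L_n(\mathbf w,\mathbf z)=L(\mathbf w)+\frac1{2\Delta}\sum_{j=1}^{2n^2}\lambda_j\|\mathbf z_j\|^2,\qquad \lambda_j=\frac{j}{2n^2},\quad \mathbf z_j\in\mathbb R^{16n}.$$

The stiff weights start at their optimum, $\mathbf z=0$, so they have no effect on gradient flow. The agent runs gradient descent with weak noise in these directions:

$$\mathbf w_k=\mathbf w_{k-1}-\Delta\mu_k\nabla L(\mathbf w_{k-1}),\qquad \mathbf z_{j,k}=(1-\mu_k\lambda_j)\mathbf z_{j,k-1}+\Delta\mu_k\varepsilon_n\boldsymbol\xi_{j,k}.$$

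The $\boldsymbol\xi_{j,k}$ are independent standard Gaussian vectors. We assume $n\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(n)$, as holds for $\varepsilon_n=n^{-2}$.

Performance is negative loss, so maximizing undiscounted internal reward means minimizing

$$\mathcal J_n=\Delta\sum_{k=1}^n\big(L_n(\mathbf w_k,\mathbf z_k)+\beta\mu_k^2\big).$$

Let $V_n$ be the infimum of $\mathcal J_n$ over all nonnegative schedules, chosen with full knowledge of the task and of all the noise. A lower bound on $V_n$ applies to every open-loop or closed-loop controller.

## 2 Results

The main result is that discreteness replaces the cost $\beta v^2$ of learning at speed $v$ by an explicit effective cost $\beta\Phi(v)$. We first compute $\Phi$ and then use it to solve the control problem.

### 2.1 The least effort that sustains a given speed

For $0\le v\le2$, let $\nu_v=\delta_v$ and $\Phi(v)=v^2$. Higher speeds are parametrized by $b>0$. Let $a>0$ solve

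$$a\tanh a=b\coth b,\tag{2}$$

and put

$$r=1+\frac{\sinh^2a}{\cosh^2b},\qquad v=r\coth b,\qquad h=\coth^2b,\qquad H=rh,\qquad\theta=\frac ba.$$

Both $b\mapsto v$ and $b\mapsto H$ are decreasing bijections onto $(2,\infty)$ (Section 4.1). Define

$$\nu_v=\theta\,\delta_H+\frac v\pi\sqrt{\frac{h-\mu}{\mu-1}}\;\frac{\mathbf 1_{1<\mu<h}}{\mu(H-\mu)}\,d\mu,\qquad \Phi(v)=v\Big(H-\frac{h-1}2\Big).\tag{3}$$

Finally, let $a_*\approx1.1997$ be the positive solution of $a_*\tanh a_*=1$, and set $\kappa=(1-a_*^{-4})/2\approx0.2586$.

**Theorem 1.** *For every $v\ge0$, the distribution $\nu_v$ is stable, with speed $v$ and effort $\Phi(v)$. Every other stable distribution with speed $v$ has strictly greater effort. Finite stable blocks approximate $\nu_v$, its speed and its effort arbitrarily well. The function $\Phi$ is strictly convex and continuously differentiable, and*

$$\Phi(v)\ge\kappa v^3,\qquad \lim_{v\to\infty}\Phi(v)/v^3=\kappa.$$

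In particular, every stable block satisfies

$$N^2\sum_{i=1}^N\mu_i^2\ \ge\ \kappa\Big(\sum_{i=1}^N\mu_i\Big)^3,$$

and $\kappa$ cannot be increased.

The optimal strategy takes a fraction $\theta$ of its steps at one large rate $H$. The remaining steps lie in $[1,h]$ and repair the overshoot. No rate between $h$ and $H$ is used.

The classical accelerated schedules are more expensive. The Chebyshev block with polynomial $T_N(1-2\lambda)$ has speed $v=2N$ and effort $(v^3+2v)/3$. Steps whose reciprocals are arcsine-distributed on $[v^{-2},1]$ have speed $v$ and effort $(v^3+v)/2$. At high speed, $\nu_v$ saves about 22% and 48% of their effort.

### 2.2 The same mixture is optimal for other costs

The form of the biological cost of learning is unknown, and learners may also face a hard limit on their rate. The optimal mixture turns out to be insensitive to these choices.

**Theorem 2.**

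*(a) Let $C(\mu)=\mu^\alpha$ with $\alpha>1$, or let $C\in C^1[0,\infty)$ have a nondecreasing convex derivative. Then $\nu_v$ minimizes $\int C\,d\nu$ among compactly supported stable distributions with speed $v$.*

*(b) For $H>2$, the greatest speed of a stable distribution on $[0,H]$ is attained by the $\nu_v$ whose long step is $H$. This speed is at most $(\cosh a_*)\sqrt H\approx1.81\sqrt H$, with asymptotic equality as $H\to\infty$.*

### 2.3 General solution for the optimal schedule

Let $V$ be the value of the gradient-flow problem with the effective cost:

$$V=\min_{v(\cdot)\ge0}\int_0^T\big(\ell(M(t))+\beta\Phi(v(t))\big)\,dt,\qquad M(t)=\int_0^tv.\tag{4}$$

Write $P(t)=-\ell(M(t))$ and $G(v)=v\Phi'(v)-\Phi(v)$. The function $G$ is strictly increasing, and Eq. (12) gives $\Phi'$ explicitly.

**Theorem 3.** *For the tasks of Section 1, the following hold almost surely.*

*(a) $V_n\to V$. This value is approached by deterministic schedules fixed in advance.*

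*(b) Every minimizer of (4) is, up to a null set, continuous and nonincreasing, and satisfies*

$$\beta\,G(v(t))=P(T)-P(t).\tag{5}$$

*(c) If a sequence of schedules has $\mathcal J_n\to V$, then every weak limit point of $\Delta\sum_k\delta_{(k\Delta,\mu_k)}$ equals $dt\,\nu_{v(t)}(d\mu)$ for some minimizer $v$ of (4).*

When $P(T)-P(t)\le4\beta$, Eq. (5) is the square-root law (1). When the remaining improvement is large compared with $\beta$, it becomes

$$v(t)\sim\left(\frac{P(T)-P(t)}{2\kappa\beta}\right)^{1/3}.$$

Part (c) says that mixing long and short steps is necessary whenever the optimal speed exceeds 2.

For example, $b=1$ corresponds to a remaining improvement of about $24.5\beta$. Equation (1) would request a rate of 4.95. The optimal mean speed is 3.61, with 68% of the updates at rate 4.74 and the rest between 1 and 1.72.

### 2.4 Where the square-root law ends

Let $V_{\rm flow}$ be the value of (4) with $v^2$ in place of $\Phi(v)$. This is the optimum studied by Njaradi et al.

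**Corollary 4.** *For the tasks of Section 1, the following hold almost surely.*

*(a) $V\ge V_{\rm flow}$, with equality if and only if some gradient-flow optimum has $P(T)-P(0)\le4\beta$.*

*(b) Fix a target loss $\hat L<L(\mathbf w_0)-4\beta$. The controller $\mu_k=\sqrt{(L_n(\mathbf w_{k-1},\mathbf z_{k-1})-\hat L)_+/\beta}$ has $\mathcal J_n\to\infty$.*

*(c) Every sequence of nonincreasing schedules has $\liminf\mathcal J_n\ge\int_0^T\ell(2t)\,dt$, whatever the value of $\beta$.*

*(d) If $0<\int_0^\infty\ell^{1/2}<\infty$, then as $\beta\to0$,*

$$V_{\rm flow}\sim2\beta^{1/2}\int_0^\infty\ell^{1/2},\qquad V\sim\frac32(2\kappa\beta)^{1/3}\int_0^\infty\ell^{2/3}.$$

The condition in (d) holds for the linear perceptron, whose loss decays exponentially. When effort is cheap, gradient flow then predicts a cost of order $\beta^{1/2}$, the best discrete schedule pays order $\beta^{1/3}$, and every nonincreasing schedule pays at least a constant. Both ratios are unbounded.

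## 3 Discussion

We have given a lower bound for every learning rate controller on a class of stiff tasks, together with schedules that attain it in the limit.

### What survives from gradient flow

Njaradi et al. derive $\mu C'(\mu)-C(\mu)=P(T)-P(t)$ for convex costs under gradient flow. Equation (5) is their identity with $C=\beta\Phi$. Our contribution is to show that the discrete problem has an effective cost and to compute it. Their conclusion that current and final performance determine the optimal speed therefore survives. So does their advice to learn fast and rest later, but only for the mean speed. Above the threshold, the individual rates must oscillate.

### Connection to extremal polynomials

Equalizing a logarithmic potential over an interval is the idea behind arcsine steps (Altschuler and Parrilo, 2024). Zero distributions consisting of an atom and a separate band are familiar from incomplete and weighted polynomials (Saff and Totik, 1997). There the multiple zero is prescribed, whereas here its existence, position and mass follow from minimizing effort. Describing a rapidly varying control by its local distribution is the method of relaxed controls (L. C. Young, 1969).

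### Scope and limitations

Theorem 3 is a limit statement with no convergence rate. Its stiff directions are quadratic, decoupled from $\mathbf w$, and have curvatures that fill an interval. Clustered spectra can allow cheaper schedules, and we do not claim that $\nu_v$ is stable on nonquadratic stiff directions.

The approximating blocks may be long and may temporarily amplify errors, which is why the noise must be weak. Noise also forces stability over every time window, and the exact value in Theorem 3 relies on this. The exponent $1/3$ does not (Section 4.8). We have not treated discounting.

### Closing remarks

Beyond the stability limit, a learner with a quadratic cost behaves as though its cost were asymptotically cubic. A cost inferred from average learning speed may therefore reflect the work of staying stable as well as the price of each update.

## 4 Methods

### 4.1 The parametrization

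Equation (2) gives $a>\max(a_*,b)$ and $\theta=\tanh a\tanh b$. As $b\to0$, we have $a\to a_*$ and $r\to\cosh^2a_*$. Since $b<a<b\coth^2b$, we have $a-b\to0$ and $r\to2$ as $b\to\infty$. Differentiating (2),

$$\frac{da}{db}\coth a=\frac{\coth b-b/\sinh^2b}{\tanh^2a+a\tanh a/\cosh^2a}\le\tanh b.$$

Here the denominator is at least 1 because $a\tanh a\ge1$, and the numerator is at most $\tanh b$ because $b\ge\tanh b$. Hence $\sinh a/\cosh b$, and so $r$, is nonincreasing. It follows that $v$ and $H$ decrease strictly from $\infty$ to 2.

Since $r\le\cosh^2a_*$ and $r\cosh^2b=\cosh^2b+\sinh^2a\ge\cosh^2a_*$,

$$\frac{\Phi(v)}{v^3}=\frac1r\Big(1-\frac1{2r\cosh^2b}\Big)\ge\frac{1-\tanh^4a_*}2=\kappa,$$

with equality in the limit $b\to0$. For $v\le2$, the bound $\Phi(v)\ge\kappa v^3$ follows from $\kappa<1/2$.

### 4.2 A logarithmic identity

Write

$$\langle F(u)\rangle=\frac1\pi\int_{-1}^1\frac{F(u)\,du}{\sqrt{1-u^2}},\qquad q[s,u]=\frac{q(s)-q(u)}{s-u},\qquad Dq(s)=\langle q[s,u]\rangle.$$

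For $\zeta\notin[-1,1]$ we have $\langle1/(\zeta-u)\rangle=1/\sqrt{\zeta^2-1}$, where $\sqrt{\zeta^2-1}\sim\zeta$ at infinity. Therefore

$$\Big\langle\frac{q(u)}{\zeta-u}\Big\rangle=\frac{q(\zeta)}{\sqrt{\zeta^2-1}}-Dq(\zeta).\tag{6}$$

Direct calculation gives $D1=0$, $Ds=1$, $Ds^2=s$ and, for $\sigma>1$,

$$D\,\frac{\sqrt{\sigma^2-1}}{\sigma\pm s}=\mp\frac1{\sigma\pm s}.\tag{7}$$

**Lemma 5.** *Let $q$ be a real rational function with no pole on an interval $I\supseteq[-1,1]$. Then on $I$,*

$$\langle q(u)\log|s-u|\rangle+\int_0^sDq=\mathrm{const}+R_q(s),$$

*where $R_q=0$ on $[-1,1]$ and $R_q(\pm\cosh t)=\int_0^tq(\pm\cosh\tau)\,d\tau$ for $t\ge0$.*

*Proof.* Integrate (6) along $\zeta=s+i\delta$, take real parts and let $\delta\downarrow0$. The boundary value of $1/\sqrt{\zeta^2-1}$ is imaginary for $|s|<1$ and equals $\pm1/\sqrt{s^2-1}$ for $\pm s>1$. Its modulus is bounded by the locally integrable function $|s^2-1|^{-1/2}$, which justifies the limit. ∎

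### 4.3 Stability and moments of the optimal mixture

For $v\le2$, the measure $\delta_v$ is stable, and it is the unique minimizer by Jensen's inequality.

Fix $v>2$. Put $x=2a$, $y=2b$ and $d=(h-1)/2=1/(\cosh y-1)$, and change variables by

$$\mu(s)=d\,(s+\cosh y).$$

The points $s=-\cosh y,\,-1,\,1$ and $s_0:=\cosh x$ correspond to $\mu=0,\,1,\,h$ and $H$. We use the same symbol for a measure in either variable. With $\lambda_u=1/\mu(u)$,

$$\log|1-\mu(s)\lambda_u|=\log|s-u|-\log(u+\cosh y).\tag{8}$$

As $u$ ranges over $[-1,\infty)$, $\lambda_u$ ranges over $(0,1]$. Define

$$\rho(s)=\frac{\sinh y}{\cosh y+s}-\frac{\theta\sinh x}{\cosh x-s}=\frac vd\,\frac{1-s}{(\cosh y+s)(\cosh x-s)}.$$

The second form holds because $\rho(1)=\tanh b-\theta\coth a=0$ and $\sinh y+\theta\sinh x=v/d$. Definition (3) now reads

$$\int F\,d\nu_v=\theta F(s_0)+\langle\rho F\rangle.$$

Since $\rho\ge0$ on $[-1,1]$ and $\langle\rho\rangle=1-\theta$, this is a probability measure. By (6) and (7),

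$$\int\frac{d\nu_v(s)}{\zeta-s}=\frac1{\zeta+\cosh y}+\frac{\rho(\zeta)}{\sqrt{\zeta^2-1}}.\tag{9}$$

**Moments.** In the original variable, (9) says that for large $m$,

$$\int\frac{d\nu_v(\mu)}{m-\mu}=\frac1m+\frac{v}{m(m-H)}\sqrt{\frac{m-h}{m-1}}=\frac1m+\frac v{m^2}+\frac{\Phi(v)}{m^3}+O(m^{-4}).$$

So the speed is $v$ and the effort is $\Phi(v)$.

**Stability.** Let $W(u)=U_{\nu_v}(\lambda_u)$. Lemma 5 with $q=\rho$, together with (7) and (8), shows that $W$ is constant on $[-1,1]$. Lemma 5 with $q=1$ shows that every probability measure $\nu$ on $[-1,1]\cup\{s_0\}$ satisfies

$$\langle U_\nu(\lambda_u)\rangle=\nu(\{s_0\})\,x-y.\tag{10}$$

The constant is therefore $\theta x-y=0$.

For $u>1$ with $u\ne s_0$, Eq. (9) gives $W'(u)=\rho(u)/\sqrt{u^2-1}$. Thus $W$ decreases from 0 on $(1,s_0)$, and increases on $(s_0,\infty)$ to its limit 0. Hence $U_{\nu_v}\le0$ at every point of $[0,1]$.

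### 4.4 The lower bound

We argue for a general cost $C$ and fixed $v>2$. Let $I$ be an interval with left endpoint $-\cosh y$ and with $s_0$ in its interior. Let $Q(s)=C(\mu(s))$. Suppose that $q$ is as in Lemma 5 and that $Q'-Dq$ is a constant, which we write as $pd$. By (8) and Lemma 5,

$$C(\mu)-p\mu+\langle q(u)\log|1-\mu\lambda_u|\rangle=\mathrm{const}+R_q(s).$$

Suppose also that $R_q(s_0)=0$. Integrate against a distribution $\nu$ on $I$ with speed $v'$, and subtract the same equation for $\nu_v$. This gives

$$\int C\,d\nu-\int C\,d\nu_v=p\,(v'-v)+\int R_q\,d\nu-\langle q(u)\,U_\nu(\lambda_u)\rangle.\tag{11}$$

Fubini's theorem applies because $\langle|\log|s-u||\rangle=O(\log(2+|s|))$. For stable $\nu$, the last two terms both contribute nonnegatively, provided that $R_q\ge0$ on $I$ and $q\ge0$ on $[-1,1]$.

Call $q$ **admissible** if it is convex on $I\cap[1,\infty)$ and lies above its tangent at 1 on $I\cap(-\infty,1]$.

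**Lemma 6.** *If $q$ is admissible, then after adding an affine function to it we have $R_q(s_0)=0$, $R_q\ge0$ on $I$, and $q\ge0$ on $[-1,1]$.*

*Proof.* Adding an affine function preserves admissibility and changes $Dq$ by a constant. Choose it so that $q(s_0)=0$ and $\int_0^xq(\cosh\tau)\,d\tau=0$. This linear system has determinant $x\cosh x-\sinh x>0$.

The vanishing integral gives a second zero $s_1\in(1,s_0)$. By convexity, $q\ge0$ on $[1,s_1]$, $q\le0$ on $[s_1,s_0]$, and $q\ge0$ beyond $s_0$. So to the right of 1, $R_q$ rises from zero, returns to zero at $s_0$, and rises again.

Convexity also gives $q'(1)\le0$. The tangent condition then gives $q\ge q(1)\ge0$ to the left of 1, and so $R_q\ge0$ there too. ∎

**Quadratic cost.** Take $I=[-\cosh y,\infty)$ and $q=d^2(2s^2-1-As+B)$, which is admissible. The two conditions in the proof of Lemma 6 determine $A$ and $B$, and give

$$p=h+1+\frac{h-1}2A,\qquad A=\frac{x\cosh2x-\sinh x\cosh x}{x\cosh x-\sinh x},\qquad x=2a.\tag{12}$$

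By (11), every stable $\nu$ with speed $v'$ satisfies

$$\int\mu^2\,d\nu\ge\Phi(v)+p\,(v'-v).\tag{13}$$

Taking $v'=v$ proves the lower bound in Theorem 1.

**Uniqueness.** This $q$ is strictly convex, so $q>0$ on $[-1,1]$ and $R_q>0$ outside $[-1,1]\cup\{s_0\}$. Equality in (13) therefore forces $\nu$ to be supported on that set, with $U_\nu(\lambda_u)=0$ for almost every $u\in[-1,1]$. By (10), its atom at $s_0$ has mass $\theta$.

Thus $\nu-\nu_v$ is a signed measure of mass zero on $[-1,1]$, whose logarithmic potential vanishes almost everywhere there. For $j\ge1$, Lemma 5 shows that $\langle u^j\log|s-u|\rangle$ is a polynomial of degree exactly $j$ on $[-1,1]$. So $\nu-\nu_v$ annihilates all polynomials, and $\nu=\nu_v$.

**Regularity.** Apply (13) to $\nu_{v'}$. For $v'\ne v$ we obtain $\Phi(v')>\Phi(v)+p(v)(v'-v)$. For $v\le2$ the same holds with $p(v)=2v$, since $\Phi(v')\ge v'^2$. Hence $\Phi$ is strictly convex, with subgradient $p(v)$.

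As $b\to\infty$, we have $h\to1$, $A/\cosh x\to2$ and $d\cosh x\to1$, so $p\to4$. The subgradient is therefore continuous, including at $v=2$, and $\Phi'=p$.

### 4.5 Finite blocks

The following lemma completes the proof of Theorem 1.

**Lemma 7.** *There are finite blocks with entries in $\operatorname{supp}\nu_v\cup\{1/2\}$ whose empirical distributions converge weakly to $\nu_v$. Each satisfies $|\prod_i(1-\mu_i\lambda)|\le e^{-c\lambda}$ on $[0,1]$ for some $c>0$.*

*Proof.* Let $E(\mu,\lambda)=\lambda^{-1}\log|1-\mu\lambda|$, with $E(\mu,0)=-\mu$. This function is continuous with values in $[-\infty,\infty)$. For $0<\eta<1$, the measure $\nu'=(1-\eta)\nu_v+\eta\delta_{1/2}$ satisfies $\int E(\cdot,\lambda)\,d\nu'\le-\eta/2$ for every $\lambda\in[0,1]$.

Choose $N$-point empirical measures $\nu^N\to\nu'$ on the support of $\nu'$. Suppose that $\int E(\cdot,\lambda_N)\,d\nu^N>-\eta/4$ along a subsequence. We may assume $\lambda_N\to\lambda$. Each truncation $\max(E,-K)$ is uniformly continuous on the relevant compact set, so $\int\max(E(\cdot,\lambda),-K)\,d\nu'\ge-\eta/4$. Letting $K\to\infty$ gives a contradiction.

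The bound therefore holds for large $N$, with $c=N\eta/4$. Now let $\eta\to0$. ∎

### 4.6 Other costs: proof of Theorem 2

For $v\le2$, part (a) is Jensen's inequality. For $v>2$, take $I$ compact and containing the support of $\nu$. By (11) and Lemma 6, it suffices to find an admissible $q$ with $Q'-Dq$ constant.

**Costs with nondecreasing convex derivative.** These include $\mu^\alpha$ for $\alpha\ge2$. Let $f=Q'$. Bernstein polynomials approximate $f$ uniformly on $I$ and preserve monotonicity and convexity, so we may assume that $f$ is a polynomial. Set

$$g(s)=f(s)+\langle(1+u)f[s,u]\rangle,\qquad q(s)=(s-1)g(s).$$

At infinity, $g(\zeta)=f(\zeta)(\zeta+1)/\sqrt{\zeta^2-1}+O(1/\zeta)$. Hence $q(\zeta)/\sqrt{\zeta^2-1}=f(\zeta)+O(1/\zeta)$. By (6), the polynomials $Dq$ and $f$ are equal.

Since $f$ is nondecreasing and convex, $g$ is nondecreasing. So $q(s)\ge(s-1)g(1)$ for $s\le1$, which is the tangent condition. For $s\ge1$, the function $(s-1)f(s)$ is convex. So is $(s-1)f[s,u]$ for each $u\in(-1,1)$, because

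$$(s-u)\,\partial_s^2\big((s-1)f[s,u]\big)=(s-1)f''(s)+2(1-u)\,\partial_sf[s,u]\ge0.$$

Thus $q$ is admissible.

**Powers with $1<\alpha<2$.** By scaling, $\mu^\alpha$ is a positive multiple of

$$\int_0^\infty\big(\tau\mu-\log(1+\tau\mu)\big)\,\tau^{-\alpha-1}\,d\tau.$$

For the cost $\tau\mu-\log(1+\tau\mu)$, we have $Q'=\mathrm{const}-1/(\sigma+s)$ with $\sigma=\cosh y+1/(\tau d)$. By (7) we may take $q=\sqrt{\sigma^2-1}/(\sigma+s)$, which is convex on all of $I$. Integrating the resulting inequalities over $\tau$ proves the claim.

**A hard limit.** Take $C=0$ and $q(s)=(\sinh x)/x-s$, so that $p=1/d>0$. Then $q>0$ for $s\le1$. Also $R_q(\cosh t)=t(\sinh x)/x-\sinh t$ is nonnegative for $0\le t\le x$ and vanishes at $t=x$. For a stable $\nu$ on $[0,H]$, Eq. (11) gives $v'\le v$. Finally $v^2=rH$, and $r$ increases to $\cosh^2a_*$ as $H\to\infty$. ∎

### 4.7 Deriving the optimal schedule: proof of Theorem 3

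**The closed-loop law.** The function $\ell$ is $C^1$ and nonincreasing. Since $\Phi(v)\ge v^2$, a minimizing sequence for (4) has a weakly convergent subsequence in $L^2$. Along it $M$ converges pointwise, and the convex effort term is lower semicontinuous. So a minimizer exists.

Varying $v$ on sets where it is bounded above and away from zero gives

$$\beta\Phi'(v(t))=-\int_t^T\ell'(M(\tau))\,d\tau\tag{14}$$

almost everywhere on $\{v>0\}$. On $\{v=0\}$, upward variations give the inequality $\ge$. There the left side is zero and the right side is nonnegative, so (14) holds as well.

The derivative $\Phi'$ is an increasing bijection of $[0,\infty)$. Hence $v$ is continuous and nonincreasing, with $v(T)=0$. The Legendre transform $\Phi^*$ has derivative $(\Phi')^{-1}$, and $G=\Phi^*\circ\Phi'$. So $G$ is strictly increasing, and (14) gives

$$\beta\frac d{dt}G(v(t))=v(t)\,\ell'(M(t))=-\frac{dP}{dt}.$$

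Integrating from $t$ to $T$ proves (b). Convexity and $\Phi(v)\sim\kappa v^3$ imply $\Phi'(v)\sim3\kappa v^2$, so $G(v)\sim2\kappa v^3$.

**The stiff loss.** Let $S_k=L_n(\mathbf w_k,\mathbf z_k)-L(\mathbf w_k)$, and define

$$\Pi_{i,k}(\lambda)=\prod_{l=i}^k(1-\mu_l\lambda),\qquad c_{i,k}(\lambda)=\mu_i\,\Pi_{i+1,k}(\lambda).$$

Then $\mathbf z_{j,k}=\Delta\varepsilon_n\sum_{i\le k}c_{i,k}(\lambda_j)\boldsymbol\xi_{j,i}$.

For $m\ge n$, all singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $m=16n$ and $t=\sqrt n$ to each matrix $(\boldsymbol\xi_{j,1},\dots,\boldsymbol\xi_{j,n})$. By a union bound and the Borel–Cantelli lemma, almost surely for all large $n$,

$$2T\varepsilon_n^2\sum_{j}\sum_{i\le k}\lambda_jc_{i,k}(\lambda_j)^2\ \le\ S_k\ \le\ 18T\varepsilon_n^2\sum_j\sum_{i\le k}\lambda_jc_{i,k}(\lambda_j)^2.\tag{15}$$

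This holds simultaneously for all schedules and all $k$. The rest of the proof is deterministic.

**The slow weights.** Consider schedules with $\Delta\sum_k\mu_k^2$ bounded in $n$, and let $M_n(t)=\Delta\sum_{k\Delta\le t}\mu_k$. By Cauchy–Schwarz, $M_n(t)=O(\sqrt t)$ uniformly in $n$. Update $k$ is an Euler step for gradient flow, with local error $O((\Delta\mu_k)^2)$. These errors sum to $O(\Delta)$, so Grönwall's inequality gives

$$\max_k\big|L(\mathbf w_k)-\ell(M_n(k\Delta))\big|\to0.\tag{16}$$

**Bounded cost forces stability.** Suppose that $\mathcal J_n$ is bounded along a subsequence. Then $S_k=O(n)$. By (15) and the assumption on $\varepsilon_n$, we have $|c_{i,k}(\lambda_j)|\le e^{o(n)}$ uniformly. The telescoping identity

$$\Pi_{i,k}(\lambda)=1-\lambda\sum_{l=i}^kc_{l,k}(\lambda)$$

gives the same bound for $\Pi_{i,k}$ on the grid $\{j/(2n^2):0\le j\le2n^2\}$.

Markov's inequality states that $\|\Pi'\|_\infty\le2n^2\|\Pi\|_\infty$ on $[0,1]$ for polynomials of degree at most $n$. Every point lies within $1/(4n^2)$ of the grid, so $\|\Pi\|_\infty$ is at most twice its maximum on the grid. Therefore

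$$\max_{i\le k}\ \max_{\lambda\in[0,1]}|\Pi_{i,k}(\lambda)|\le e^{o(n)}.\tag{17}$$

**Lower bound.** The measures $\Gamma_n=\Delta\sum_k\delta_{(k\Delta,\mu_k)}$ have bounded second moments. Pass to a weak limit and write it as $dt\,\pi_t(d\mu)$. Let $v(t)$ be the mean of $\pi_t$. Uniform integrability gives $M_n(t)\to M(t)=\int_0^tv$.

Take intervals $I_1\subset[0,T]$ and $I_2\subset[0,1]$. The function $F(\mu)=\int_{I_2}\log|1-\mu\lambda|\,d\lambda$ is continuous, and $\int_0^1|\log|1-\mu\lambda||\,d\lambda=O(\log(2+\mu))$. By (17), $\Delta\sum_{k\Delta\in I_1}F(\mu_k)\le o(1)$. Passing to the limit,

$$\int_{I_1}\int_{I_2}U_{\pi_t}(\lambda)\,d\lambda\,dt\le0.$$

The rectangle is arbitrary, so $\pi_t$ is stable for almost every $t$. Now (16), lower semicontinuity of the second moment, and Theorem 1 give

$$\liminf\mathcal J_n\ge\int_0^T\Big(\ell(M)+\beta\int\mu^2\,d\pi_t\Big)dt\ge\int_0^T\big(\ell(M)+\beta\Phi(v)\big)\,dt\ge V.$$

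If $\mathcal J_n\to V$, all three inequalities are equalities. Then $v$ minimizes (4), and uniqueness in Theorem 1 gives $\pi_t=\nu_{v(t)}$ almost everywhere. This proves (c).

**Upper bound.** Approximate a minimizer uniformly by a step function with finitely many pieces. On each piece, repeat a block from Lemma 7 whose speed and effort are close to the required values. Give rate zero to any leftover updates.

Every window of updates consists of whole blocks and a bounded number of other steps. Hence $|c_{i,k}(\lambda)|\le Ke^{-c\lambda(k-i)}$, with $K,c>0$ independent of $n$. It follows that $\lambda\sum_ic_{i,k}(\lambda)^2$ is uniformly bounded. By (15), $\max_kS_k=O(n^2\varepsilon_n^2)\to0$.

By (16), $\mathcal J_n$ converges to a value that can be made arbitrarily close to $V$. A diagonal sequence proves (a). ∎

### 4.8 Proof of Corollary 4

**(a)** We have $\Phi(v)\ge v^2$, with equality exactly when $\nu_v$ is a point mass, that is, when $v\le2$. So $V=V_{\rm flow}$ if and only if some gradient-flow optimum never exceeds rate 2. By (1), this is equivalent to $P(T)-P(0)\le4\beta$.

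**(b)** Suppose that $\mathcal J_n$ is bounded along a subsequence. By (16) and $M_n(t)=O(\sqrt t)$, there are $t_0,\eta>0$ such that $L(\mathbf w_k)-\hat L\ge\beta(2+\eta)^2$ for $k\Delta\le t_0$ and large $n$. Since $S_k\ge0$, all these updates have rate at least $2+\eta$. Their product at $\lambda=1$ grows exponentially in $n$, contradicting (17).

**(c)** Consider a subsequence with bounded cost. If a nonincreasing schedule has $\mu_k\ge2+\eta$, then $|\Pi_{1,k}(1)|\ge(1+\eta)^k$. By (17), this requires $k=o(n)$. Every limiting speed therefore satisfies $v\le2$, so $M(t)\le2t$. The bound follows from (16).

**(d)** First consider the cost $\gamma v^\alpha$ with $\alpha\in\{2,3\}$. The arithmetic–geometric mean inequality gives

$$\ell+\gamma v^\alpha\ge\frac\alpha{\alpha-1}\big((\alpha-1)\gamma\big)^{1/\alpha}\,\ell^{1-1/\alpha}\,v,\tag{18}$$

with equality when $(\alpha-1)\gamma v^\alpha=\ell$. Following this last rule bounds the optimal value above by the constant in (18) times $\int_0^\infty\ell^{1-1/\alpha}$. Integrating (18) along an optimum bounds it below by the same expression with the integral stopped at $M(T)$.

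The optimal value is at least $T\ell(M(T))$, so $\ell(M(T))\to0$ as $\gamma\to0$. The omitted tail vanishes by dominated convergence, and the two bounds agree asymptotically.

This gives $V_{\rm flow}$. For $V$, use $\kappa v^3\le\Phi(v)\le(\kappa+\eta)v^3+K_\eta$. The constant contributes $\beta K_\eta T=o(\beta^{1/3})$, and $\eta>0$ is arbitrary. ∎

**The exponent without noise.** Suppose that there is no noise and that $\|\mathbf z_{j,0}\|=\sqrt\Delta\,\varepsilon_n$. Then $S_k=\tfrac12\varepsilon_n^2\sum_j\lambda_j\Pi_{1,k}(\lambda_j)^2$. The construction in Section 4.7 still gives $\limsup V_n\le V$.

For schedules of bounded cost, (17) still holds with $i=1$. So the average of $\pi_\tau$ over $[0,t]$ is stable, and the effort spent by time $t$ is at least $\kappa M(t)^3/t^2$. Fix $m>0$ with $\ell(m)>0$. If $M$ never reaches $m$, the limiting cost is at least $T\ell(m)$. If $M(t)=m$, then by (18) it is at least

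$$t\,\ell(m)+\frac{\beta\kappa m^3}{t^2}\ge\frac32(2\kappa\beta)^{1/3}\,m\,\ell(m)^{2/3}.$$

Under the assumption in (d), the optimal cost is again of order $\beta^{1/3}$.
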